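# Regularized learning from functional data with covariate shift and an unknown blur

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with functional inputs and outputs in which the target inputs undergo a covariate shift with known bounded weights. They are then observed, without noise, through an unknown positive injective operator, such as a Gaussian blur. There are $n$ labeled source points and $m$ unlabeled target points. We construct a correction that carries kernel estimators over to the target domain. We assume sub-Gaussian inputs, a radial kernel whose profile is analytic at the origin, and a link condition with exponent $a\in(1,2)$ between the blur and the input covariance. The degree of ill-posedness is unrestricted.

Let $m\le n$. If quadratic forms of the input concentrate, as they do for Gaussian inputs, the minimax price of the unknown blur is of order $1/m$ in squared error. The known rates for vector-valued regression under covariate shift then survive the blur, although no method restores the input at a worst-case rate better than $m^{-(a-1)}$. For general sub-Gaussian inputs the minimax price is $m^{-\min\{1,2(a-1)\}}$, with a logarithmic gap at $a=3/2$.

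## 1. Introduction

Supervised learning builds a map from an input space $X$ to an output space $Y$ out of a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ of a source distribution $p(y|x)p_X(x)$. In domain adaptation this map has to work under another distribution, from which only inputs are available. The best understood case is *covariate shift* (Shimodaira, 2000). There the input law becomes $q_X=\beta p_X$, while the regression function $f^*(x)=\int y\,dp(y|x)$ stays the same.

Holzleitner et al. (2026) carried this theory to functional data. For known bounded weights $\beta$, they proved rates for spectral regularization in a vector-valued reproducing kernel Hilbert space (vRKHS).

Their experiments pose a harder question than their theorems answer. The training inputs are sharp sinograms, the test inputs are blurred sinograms, and the desired output is still the sharp image. If the test input is $x'=Bx$, the target regression function is $f^*\circ B^{-1}$, which in general is not even continuous. An estimator that converges to $f^*$ in the vRKHS retains the error $f^*\circ B-f^*$, whatever weights it uses. We ask whether an unknown blur can be overcome without target labels, and at what price.

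Formally, $X$ and $Y$ are real separable Hilbert spaces and $\dim X=\infty$. We observe $\mathbf z$, the weights $\beta(x_i)$, and an independent unlabeled sample
$$
x'_l=B\tilde x_l,\qquad \tilde x_1,\dots,\tilde x_m\ \text{i.i.d. from } q_X .
$$
The operator $B$ is bounded, self-adjoint, positive, injective and unknown. The excess target risk of a predictor $F$ is
$$
\|F\circ B-f^*\|^2_{L_2(q_X,Y)} .
$$
The choice $B=I$ gives covariate shift, and $\beta\equiv1$ gives a pure change of instrument.

Changes of this kind are called measurement shift by Eastwood et al. (2021). Meanti et al. (2025) learn them from unpaired images by distribution matching. The closest theory is domain adaptation by optimal transport (Courty et al., 2017), because $B^{-1}$ is the linear Monge map between two covariance operators (Dowson and Landau, 1982; Masarotto et al., 2019). Flamary et al. (2019) bound the error of the empirical Monge map in finite dimension, for covariances with eigenvalues bounded away from zero. They obtain a prediction bound by multiplying this error by the Lipschitz constant of the predictor. In infinite dimension, Ponnoprat and Imaizumi (2025) obtain rates for smooth bi-Lipschitz transport maps, a class that excludes compact blurs.

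We show that an argument through the error of the transport map cannot give the right rate for functional data. Prediction is polynomially easier than restoration.

**Main contributions.** The assumptions are listed in Section 4. They hold, for example, for a Gaussian kernel and Gaussian inputs whose variances decay like $j^{-a}$, when the blur damps high frequencies at least as much as low ones.

- We give an explicit correction, computed from one singular value decomposition and one scalar. It transfers all kernel expansions to the target domain simultaneously (Theorem 1). Its error does not depend on how fast the spectrum of $B$ decays.
- When quadratic forms of the input concentrate, the rates of Holzleitner et al. (2026) continue to hold under the unknown blur, with only $o(n)$ unlabeled points (Corollary 1 and Remark 1).
- We prove matching lower bounds (Theorem 2 and Corollary 2). For $m\le n$ and $1<a<2$, the minimax squared errors caused by the blur are as follows.

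| Task | Inputs | Squared error |
|---|---|---|
| restore $x$ | Gaussian | $\gtrsim m^{-(a-1)}$ |
| predict $f(x)$ | sub-Gaussian, $a\ne3/2$ | $\asymp m^{-\min\{1,\,2(a-1)\}}$ |
| predict $f(x)$ | sub-Gaussian, with concentrated quadratic forms | $\asymp m^{-1}$ |

**Organization of the paper.** Section 2 fixes notation and recalls two known results. Section 3 describes the algorithm. Section 4 contains the error bounds and Section 5 the lower bounds. The lemmas are proved in Section 6.

## 2. Preliminaries

For an operator, $\|\cdot\|$ is the operator norm, $s_j(\cdot)$ are the singular values, and $\|\cdot\|_\alpha$ is the Schatten norm. Thus $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Norms marked $L_2$ or $L_4$ refer to $x\sim q_X$.

We use the vRKHS $\mathcal G$ of a radial kernel
$$
K(x,\tilde x)=\psi(\|x-\tilde x\|^2)\,Id_Y,\qquad \psi(s)=\int_0^\infty e^{-\gamma s}\,d\nu(\gamma),
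$$
where $\nu$ is a nonzero finite measure on $(0,\infty)$. A *kernel expansion* is a finite sum $f=\sum_iK(\cdot,z_i)c_i$ with $z_i\in X$ and $c_i\in Y$. Its norm is given by
$$
\|f\|_{\mathcal G}^2=\sum_{i,j}\psi(\|z_i-z_j\|^2)\langle c_i,c_j\rangle_Y .
$$
By the representer theorem, importance-weighted spectral estimators are kernel expansions.

Let $\Sigma=\mathbb E_q[x\otimes x]$ be trace class and injective, and put
$$
S=\Sigma^{1/2},\qquad M=SBS .
$$
The operator $M$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ and an orthonormal eigenbasis $(e_j)$. Let $\Pi_k$ be the projection onto the span of $e_1,\dots,e_k$, with $\Pi_0=0$, and let $\Pi_k^\perp=I-\Pi_k$. Define
$$
h_j=Se_j,\qquad \xi_j(x)=\sigma_j^{-1}\langle x,Bh_j\rangle .
$$
Then $\langle h_i,Bh_j\rangle=\sigma_j\delta_{ij}$. If $x$ is any random element with second moment $\Sigma$, then $\mathbb E[\xi_j(x)x]=h_j$ and $\mathbb E[\xi_i(x)\xi_j(x)]=\delta_{ij}$. Since $\sum_j\|h_j\|^2=\operatorname{Tr}\Sigma$, any two such elements satisfy
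$$
x=\sum_j\xi_j(x)h_j\ \text{ in mean square},\qquad \langle x,B\tilde x\rangle=\sum_j\sigma_j\xi_j(x)\xi_j(\tilde x)\ \text{ a.s.}\tag{1}
$$

We call a random element $x$ *$L$-sub-Gaussian* if
$$
(\mathbb E|\langle x,v\rangle|^\ell)^{1/\ell}\le L\sqrt\ell\,(\mathbb E\langle x,v\rangle^2)^{1/2}\qquad\text{for all } v \text{ and all } \ell\ge2 .
$$
By Minkowski's inequality, every bounded linear map $J$ into a Hilbert space then satisfies
$$
(\mathbb E\|Jx\|^\ell)^{1/\ell}\le L\sqrt\ell\,(\mathbb E\|Jx\|^2)^{1/2}.\tag{2}
$$

**Fact 1** (Koltchinskii and Lounici, 2017). *Let $C$ be the trace-class second moment of an $L$-sub-Gaussian element of a Hilbert space, and let $\widehat C$ be its empirical version from $N$ independent copies. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\|\widehat C-C\|\le C_L\Big(\sqrt{\|C\|\,\frac{\operatorname{Tr}C+t\|C\|}{N}}+\frac{\operatorname{Tr}C+t\|C\|}{N}\Big).
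$$

The reference treats centered elements. Multiplying by an independent random sign reduces our case to theirs.

**Fact 2** (Macaev's theorem; see Gohberg and Krein, 1970). *For $1<\alpha<\infty$, triangular truncation of square matrices is bounded in the norm $\|\cdot\|_\alpha$ by a constant $C_\alpha$ that does not depend on their size.*

Consequently, if $\pi_{ij}\in[0,1]$ is nondecreasing in $j$ for each $i$, every matrix $H$ satisfies
$$
\|(\pi_{ij}H_{ij})_{ij}\|_\alpha\le C_\alpha\|H\|_\alpha .\tag{3}
$$
Indeed, $\pi_{ij}=\int_0^1\mathbf 1\{\pi_{ij}>\tau\}\,d\tau$. For each $\tau$ the pattern has the form $\mathbf 1\{j\ge j(i)\}$. It becomes triangular after permuting the rows and inserting zero rows and columns.

## 3. Construction of the Learning Algorithm for an Unknown Blur

Assumption 1 below makes $\psi$ finite on an interval $[-s_0,\infty)$ with $s_0>0$. For a kernel expansion $f$ and $\Delta\ge-s_0$, define
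$$
f(x;\Delta)=\sum_i\psi\big(\|x-z_i\|^2+\Delta\big)c_i .
$$
Put $N=\min\{n,\lfloor m/2\rfloor\}$ and $u_i=\sqrt{\beta(x_i)}\,x_i$, so that $\mathbb E_p[u_i\otimes u_i]=\Sigma$. Let $d<N$ be a power of two.

**Step 1: alignment.** Compute the singular value decomposition of the cross Gram matrix of the two unpaired samples,
$$
\mathbf A=\frac1N\big(\langle u_i,x'_l\rangle\big)_{i,l\le N}=\sum_{j=1}^N\hat\sigma_j\,v_jw_j^\top,\qquad \hat\sigma_1\ge\hat\sigma_2\ge\cdots .
$$
Omitting any term with $\hat\sigma_j=0$, set
$$
\widehat T=\sum_{j\le d}\hat\sigma_j^{-1}\,\hat h_j\otimes\hat h_j,\qquad \hat h_j=\frac1{\sqrt N}\sum_{i\le N}(v_j)_i\,u_i .
$$

**Step 2: missing energy.** Using the second part of the target sample, set
$$
\widehat\Delta=\max\Big\{-s_0,\ \frac1N\sum_{i\le N}\|u_i\|^2-\frac1N\sum_{l=N+1}^{2N}\|\widehat Tx'_l\|^2\Big\}.
$$

**Step 3: prediction.** For a kernel expansion $f$ trained in the source domain, output
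$$
f^\sharp(x')=f(\widehat Tx';\widehat\Delta).
$$

Step 1 is the classical empirical Monge map with a spectral cut-off. To see the purpose of Step 2, suppose that a centered input with principal variances $j^{-a}$ were restored exactly on its first $d$ principal components. All squared distances $\|x-z_i\|^2$ would then be too small, on average by about $d^{1-a}$. For $a<3/2$ this bias is much larger than $N^{-1/2}$. Step 2 puts the missing amount back. The observation that many small coordinates shift all squared distances by nearly the same amount appears, for noisy kernel matrices, in El Karoui (2010).

## 4. Learning Rates and Error Bounds

**Assumption 1.** $\int e^{3s_0\gamma}\,d\nu(\gamma)<\infty$ for some $s_0>0$.

This covers the Gaussian, Cauchy and inverse multiquadric kernels. It excludes the exponential kernel.

**Assumption 2.** $dq_X=\beta\,dp_X$ with $\beta\le b$, and the values $\beta(x_i)$ are known.

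**Assumption 3.** The law $q_X$ is $L$-sub-Gaussian, and $\Sigma$ is trace class and injective.

**Assumption 4 (link condition).** For some $a\in(1,2)$ and all $k\ge1$,
$$
\|S\Pi_{k-1}^\perp\|^2\le Lk^{-a},\qquad \sum_{j\ge k}\sigma_j\le Lk\sigma_k .
$$

Both inequalities are upper bounds. The $\sigma_j$ may decay arbitrarily fast, and the condition with a larger exponent implies it with a smaller one. The next assumption is used only where stated.

**Assumption 5 (concentration of quadratic forms).** For every bounded self-adjoint $H$,
$$
\operatorname{Var}_q\langle Hx,x\rangle\le L\|SHS\|_2^2 .
$$

Expanding the variance shows that this holds for Gaussian inputs. More generally it holds for series with independent centered coefficients of bounded kurtosis.

In this section and in the proofs of Lemmas 2 and 3, constants depend only on $a,b,L,\nu$ and $s_0$. We now state three lemmas, whose proofs are in Section 6. The first gives a way to check the link condition without assuming that $B$ and $\Sigma$ commute.

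**Lemma 1.** *In some orthonormal basis let $\Sigma_0=\operatorname{diag}(j^{-a})$ with $a>1$, and let $B_0=\operatorname{diag}(\theta_j)$ with $\theta_1\ge\theta_2\ge\dots>0$. Suppose that for some $c_0\ge1$ and some operator $V$ with $\|V\|,\|V^{-1}\|\le c_0$,*
$$
c_0^{-1}\Sigma_0\preceq V\Sigma V^*\preceq c_0\Sigma_0,\qquad c_0^{-1}V^*B_0V\preceq B\preceq c_0V^*B_0V .
$$
*Then the inequalities of Assumption 4 hold with $L$ depending only on $a$ and $c_0$.*

For example, take $V=I$ and the Fourier basis of a torus. The lemma then covers a Gaussian blur of any width, acting on possibly nonstationary images whose second moment is comparable to a Matérn covariance.

For the second lemma, define
$$
\omega=\begin{cases}N^{-1/2}+d^{1-a},&a\ne3/2,\\ N^{-1/2}\log(2d)+d^{-1/2},&a=3/2.\end{cases}
$$

**Lemma 2.** *Let Assumptions 2–4 hold and put $\mathcal E=(\widehat TB-I)S$. There is $c>0$ such that, if $t\ge1$ and $d+t\le cN$, then with probability at least $1-3e^{-t}$,*
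$$
\|\mathcal E\|\lesssim\sqrt t\,\big(N^{-1/2}+d^{-a/2}\big),\qquad \|\mathcal E\|_2^2\lesssim t\,d^{1-a},\qquad \|S\mathcal E\|_1\lesssim\sqrt t\,\omega .
$$

The mean squared restoration error is $\|\mathcal E\|_2^2$. The third lemma shows that a kernel predictor is sensitive only to the much smaller operator norm of $\mathcal E$ and to one scalar, the error in energy.

**Lemma 3.** *Let Assumptions 1, 3 and 4 hold. Let $T$ be a bounded operator such that $\mathcal E=(TB-I)S$ has $\|\mathcal E\|_2\le1$. For $\Delta\ge-s_0$ put $w(x)=\|TBx\|^2+\Delta-\|x\|^2$. Then every kernel expansion $f$ satisfies*
$$
\|f(TB\,\cdot\,;\Delta)-f\|_{L_2}\lesssim\|f\|_{\mathcal G}\big(\|\mathcal E\|+\|w\|_{L_2}\big).
$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $\delta\in(0,1)$. There are $c,C>0$ such that, if $d\le cN$ and $\omega\log(2/\delta)\le c$, the following hold with probability at least $1-\delta$, simultaneously for all kernel expansions $f$.*

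*(i) In general,*
$$
\|f^\sharp\circ B-f\|_{L_2(q_X,Y)}\le C\|f\|_{\mathcal G}\;\omega\,\log\frac2\delta .
$$

*(ii) If Assumption 5 also holds,*
$$
\|f^\sharp\circ B-f\|_{L_2(q_X,Y)}\le C\|f\|_{\mathcal G}\big(N^{-1/2}+d^{-a/2}\big)\log\frac2\delta .
$$

**Proof.** Put $t=\log(10/\delta)$ and work on the event of Lemma 2. For $c$ small, that lemma applies and gives $\|\mathcal E\|_2\le1$.

Let $H=B\widehat T^2B-I$, so that $\langle Hx,x\rangle=\|\widehat TBx\|^2-\|x\|^2$. Then
$$
SHS=(S+\mathcal E)^*(S+\mathcal E)-S^2=S\mathcal E+\mathcal E^*S+\mathcal E^*\mathcal E .
$$
Since $\|S\|_2^2\le L\sum_jj^{-a}$, we obtain
$$
\|SHS\|_2\lesssim\|\mathcal E\|,\qquad \|SHS\|_1\le2\|S\mathcal E\|_1+\|\mathcal E\|_2^2\lesssim t\omega .\tag{4}
$$

The ideal correction is $\Delta=-\mathbb E_q\langle Hx,x\rangle=-\operatorname{Tr}(SHS)$, and (4) gives $|\Delta|\lesssim t\omega$. The elements $u_i$ are $L\sqrt b$-sub-Gaussian, because
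$$
\mathbb E_p|\langle u_i,v\rangle|^\ell=\mathbb E_q\big[\beta^{\ell/2-1}|\langle x,v\rangle|^\ell\big].\tag{5}
$$
By (2), the variables $\|u_i\|^2$ have bounded sub-exponential norm. The same holds for $\|\widehat Tx_l'\|^2$ with $l>N$, conditionally on $\widehat T$, since their mean is $\|S+\mathcal E\|_2^2\lesssim1$. By Bernstein's inequality, outside an event of probability $4e^{-t}$, the difference of the two averages in Step 2 is within $C\sqrt{t/N}$ of $\Delta$. For $c$ small this difference exceeds $-s_0$. Hence
$$
|\widehat\Delta-\Delta|\lesssim\sqrt{t/N}.
$$

We apply Lemma 3 with $w=\langle Hx,x\rangle-\mathbb E_q\langle Hx,x\rangle+\widehat\Delta-\Delta$. It gives
$$
\|f^\sharp\circ B-f\|_{L_2}\lesssim\|f\|_{\mathcal G}\Big(\|\mathcal E\|+\sqrt{t/N}+\sqrt{\operatorname{Var}_q\langle Hx,x\rangle}\Big).
$$
Under Assumption 5, the last term is $\lesssim\|\mathcal E\|$ by (4). This proves (ii).

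For (i), truncate the first series in (1) after $J$ terms. The quadratic form $\langle Hx,x\rangle$ becomes the form with matrix $\Pi_JSHS\Pi_J$ in the isotropic sub-Gaussian vector $(\xi_j(x))_{j\le J}$. Diagonalizing and using the triangle inequality bounds its $L_2$ norm by $4L^2\|SHS\|_1$. Letting $J\to\infty$, Fatou's lemma and (4) give $\|\langle Hx,x\rangle\|_{L_2}\lesssim t\omega$. Since $d^{-a/2}\le d^{1-a}$, this proves (i).

The total failure probability is at most $7e^{-t}\le\delta$. ∎

The bound is uniform in $f$, so $f$ may be trained on the same source sample. The cut-off can also be chosen without knowing $a$, $L$ or $B$.

**Corollary 1.** *Let Assumptions 1–4 hold, and suppose that Assumption 5 holds or that $a>3/2$. Let $d$ be the largest power of two not exceeding $N/\log N$. For $\delta\in(0,1)$ and all sufficiently large $N$, with probability at least $1-\delta$, every kernel expansion $\hat f$ satisfies*
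$$
\|\hat f^\sharp\circ B-f^*\|_{L_2(q_X,Y)}\le\|\hat f-f^*\|_{L_2(q_X,Y)}+C\,\|\hat f\|_{\mathcal G}\,\frac{\log(2/\delta)}{\sqrt N}.
$$

**Proof.** For this $d$ we have $d^{-a/2}\lesssim N^{-1/2}$. If $a>3/2$, we also have $d^{1-a}\lesssim N^{-1/2}$. Apply Theorem 1 and the triangle inequality. ∎

**Remark 1 (the rates without blur persist).** Suppose that the outputs are bounded and that the kernel covariance operator of $q_X$ has eigenvalues $O(i^{-\mathbf b})$ with $\mathbf b>1$. Suppose also that $f^*\in\mathcal G$ satisfies the Hölder source condition of order $r>0$ with respect to that operator. Consider the importance-weighted spectral estimator $\hat f$ with qualification exceeding $r+1/2$ and $\lambda=n^{-\mathbf b/(2\mathbf br+\mathbf b+1)}$. Holzleitner et al. (2026, Section 4) show that for large $n$, with high probability,
$$
\|\hat f-f^*\|_{\mathcal G}\lesssim\lambda^r,\qquad \|\hat f-f^*\|_{L_2(q_X,Y)}\lesssim\lambda^{r+1/2}.
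$$
They assume that $X$ is locally compact, but these proofs do not use it. Under the hypotheses of Corollary 1 we conclude that, with high probability,
$$
\|\hat f^\sharp\circ B-f^*\|_{L_2(q_X,Y)}\lesssim n^{-\frac{2\mathbf br+\mathbf b}{4\mathbf br+2\mathbf b+2}}+m^{-1/2}.
$$
Thus $m=n^{(2\mathbf br+\mathbf b)/(2\mathbf br+\mathbf b+1)}=o(n)$ unlabeled blurred inputs suffice to recover their rate.

**Remark 2 (aggregation).** For finitely many kernels with a common $s_0$, the pair $(\widehat T,\widehat\Delta)$ and the event in Theorem 1 are the same. Let $f_j$ be expansions in the corresponding spaces $\mathcal G_j$. In the setting of Corollary 1, all coefficients $c_j$, including data-dependent ones, satisfy
$$
\Big|\,\big\|\textstyle\sum_jc_jf_j^\sharp\circ B-f^*\big\|_{L_2}-\big\|\sum_jc_jf_j-f^*\big\|_{L_2}\Big|\lesssim N^{-1/2}\log(2/\delta)\sum_j|c_j|\,\|f_j\|_{\mathcal G_j}.
$$
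Up to this remainder, regularization parameters and kernels can be selected or aggregated as if there were no blur.

## 5. Lower Bounds and the Price of an Unknown Blur

Fix $a\in(1,2)$ and an orthonormal basis $(\varphi_j)$. Let $\zeta_j$ be standard normal variables and $\epsilon_\ell$ random signs, all independent. Let $q^\circ$ and $q^\pm$ be the laws of
$$
\sum_jj^{-a/2}\zeta_j\varphi_j\qquad\text{and}\qquad\sum_jj^{-a/2}\big(1+\tfrac12\epsilon_{\lceil\log_2j\rceil}\big)^{1/2}\zeta_j\varphi_j .
$$
Both have second moment $\Sigma_0$ and are sub-Gaussian with an absolute constant. The Gaussian law $q^\circ$ satisfies Assumption 5. Under $q^\pm$, the energy of each dyadic band varies from one input to the next.

Let $\mathfrak B$ be the set of blurs that satisfy the hypothesis of Lemma 1 in this basis, with $\Sigma=\Sigma_0$ and $c_0=2$. Let $k$ be the power of two with $m<k\le2m$. Split $x=(x^{(1)},x^{(2)},x^{(3)})$ into the coordinates $j\le k$, $k<j\le2k$ and $j>2k$. These three parts are independent under both laws.

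Below, $F$ ranges over all possibly randomized functions of $(B\tilde x_1,\dots,B\tilde x_m,Bx)$. It may depend on the input law and on the function to be predicted, so source data are of no help.

**Lemma 4.** *Let $q_X\in\{q^\circ,q^\pm\}$, and let $g$ be a bounded Lipschitz map from $X$ to a Hilbert space. Then*
$$
\inf_F\sup_{B\in\mathfrak B}\mathbb E\|F-g(x)\|^2\ \ge\ \mathbb E\big\|g(x)-\mathbb E[g(x)\mid x^{(1)},x^{(3)}]\big\|^2 .
$$

**Theorem 2.** *Let Assumption 1 hold. Let $f(x)=\psi(0)^{-1/2}\psi(\|x\|^2)y_0$ with $\|y_0\|_Y=1$, so that $\|f\|_{\mathcal G}=1$. There is $c>0$, depending only on $a$ and $\psi$, such that for all $m\ge1$:*

*(i) if $q_X=q^\circ$, then $\ \inf_F\sup_{B\in\mathfrak B}\mathbb E\|F-x\|^2\ge c\,m^{-(a-1)}$;*

*(ii) if $q_X=q^\pm$, then $\ \inf_F\sup_{B\in\mathfrak B}\mathbb E\|F-f(x)\|^2\ge c\,m^{-2(a-1)}$;*

*(iii) if $q_X=q^\circ$, then $\ \inf_F\sup_{B\in\mathfrak B}\mathbb E\|F-f(x)\|^2\ge c\,m^{-1}$.*

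**Proof.** (i) Let $g(x)$ be the projection of $x^{(2)}$ onto the centered ball of radius $\rho$. Then $\|g(F)-g(x)\|\le\|F-x\|$, and the conditional mean in Lemma 4 vanishes by symmetry. Letting $\rho\to\infty$ gives the lower bound $\sum_{k<j\le2k}j^{-a}\gtrsim m^{1-a}$.

(ii) The function $f$ is bounded and Lipschitz, so Lemma 4 applies. Further conditioning on the $\zeta_j$ with $k<j\le2k$ can only decrease its right side, and it leaves a single random sign. Put
$$
Q=\sum_{k<j\le2k}j^{-a}\zeta_j^2,\qquad \varrho=\|x^{(1)}\|^2+\|x^{(3)}\|^2 .
$$
Since $|\psi'|$ is positive and decreasing, the risk is at least
$$
\frac{\mathbb E\big[(\psi(\varrho+Q/2)-\psi(\varrho+3Q/2))^2\big]}{4\psi(0)}\ \ge\ \frac{\mathbb E\big[Q^2\,\psi'(\varrho+3Q/2)^2\big]}{4\psi(0)} .
$$
The Paley–Zygmund inequality gives $Q\ge\frac12\mathbb EQ$ with probability at least $1/12$. Markov's inequality gives $\varrho+3Q/2\le36\operatorname{Tr}\Sigma_0$ with probability at least $23/24$. Both events hold with probability at least $1/24$, and $\mathbb EQ\gtrsim m^{1-a}$.

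(iii) Let $\tau=1+m^{-1/2}$. The blurs $B_1=I$ and $B_\tau=\operatorname{diag}(\tau,1,1,\dots)$ belong to $\mathfrak B$. Let $q_1$ and $q_\tau$ be the laws of $B_1x$ and $B_\tau x$. The sum of the two risks of any $F$ is at least
$$
\int\min(dq_1^{\otimes m},dq_\tau^{\otimes m})\ \cdot\ \frac12\int\|f-f\circ B_\tau^{-1}\|^2\min(dq_1,dq_\tau).
$$
The Kullback–Leibler divergence of the two product measures is at most $m(\tau-1)^2=1$. By the Bretagnolle–Huber inequality, the first factor is at least $1/(2e)$.

For the second factor, restrict to inputs whose first coordinate lies in $[1,2]$ and whose remaining coordinates have squared norm at most $2\operatorname{Tr}\Sigma_0$. This set has $\min(q_1,q_\tau)$-measure bounded below. On it, $\|f-f\circ B_\tau^{-1}\|\gtrsim1-\tau^{-2}\gtrsim m^{-1/2}$. ∎

To isolate the price of the blur, consider procedures that receive a kernel expansion $f$, together with $n\ge m$ weighted source inputs and $m$ target inputs. Define
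$$
\mathcal R_m=\inf_F\ \sup\ \mathbb E\|F\circ B-f\|_{L_2(q_X,Y)}^2 .
$$
The supremum runs over $\|f\|_{\mathcal G}\le1$ and over all models satisfying Assumptions 2–4 with given $a$, $b\ge1$ and $L$. Let $\mathcal R_m^\circ$ be the same quantity with Assumption 5 added.

**Corollary 2.** *Let Assumption 1 hold, and let $L$ exceed a constant that depends only on $a$. Then*
$$
\mathcal R_m^\circ\asymp m^{-1},\qquad\text{and}\qquad \mathcal R_m\asymp m^{-\min\{1,\,2(a-1)\}}\quad\text{for } a\ne3/2 .
$$
*For $a=3/2$ we have $m^{-1}\lesssim\mathcal R_m\lesssim m^{-1}\log^2(2m)$.*

**Proof.** The lower bounds follow from Theorem 2 and Lemma 1, with $\beta\equiv1$.

For the upper bounds we may assume that $m$ is large. Use Theorem 1 with the largest power of two $d\le cN$, and integrate its tail bound over the range $\log(2/\delta)\le c/\omega$. The remaining event has probability at most $2e^{-c/\omega}$. Its contribution is negligible, because $\|f(x;\Delta)\|\lesssim\|f\|_{\mathcal G}$ for all $x$ and all $\Delta\ge-s_0$, by (12) below. ∎

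**Remark 3 (scope).** None of the three structural hypotheses can simply be dropped.

- *Positivity.* Under $q^\circ$, the operators $B$ and $-B$ produce data with the same law but have different target regression functions. Motion blur, whose symbol changes sign, is not covered by our results.
- *Known weights.* Halving the first coordinate under $q^\circ$ is both a blur and a bounded reweighting. The two explanations call for different predictors.
- *The link.* Exchanging the roles of the first two blocks in the proof of Lemma 4 hides the leading coordinates. Thus no procedure is uniformly consistent over all positive injective $B$.

We do not treat noise in the target inputs, under which the degree of ill-posedness would matter.

## 6. Proofs of Auxiliary Results

**Proof of Lemma 1.** The first hypothesis gives $VS=\Sigma_0^{1/2}O$ with $c_0^{-1}I\preceq OO^*\preceq c_0I$. As $VS$ is injective, $O$ is invertible. By the second hypothesis, $M$ is comparable as a quadratic form to $O^*\Sigma_0B_0O$. The min–max principle yields $\sigma_j\asymp\theta_jj^{-a}$. Therefore
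$$
\sum_{j\ge k}\sigma_j\lesssim\theta_k\sum_{j\ge k}j^{-a}\lesssim k\sigma_k .
$$
Now let $v$ be a unit vector with $\Pi_{k-1}v=0$, and let $o_j$ be the coordinates of $Ov$. Then
$$
\sum_j\theta_jj^{-a}o_j^2\lesssim\langle Mv,v\rangle\le\sigma_k\lesssim\theta_kk^{-a}.
$$
Since $\theta_j\ge\theta_k$ for $j\le k$, we get $\sum_{j\le k}j^{-a}o_j^2\lesssim k^{-a}$. The sum over $j>k$ is at most $k^{-a}\|Ov\|^2$. Hence $\|Sv\|^2\lesssim\|\Sigma_0^{1/2}Ov\|^2\lesssim k^{-a}$. ∎

**Proof of Lemma 2.** The use of a Sylvester equation to perturb a polar factor follows Li (1997). Davies (1988) used triangular truncation to bound related Schur multipliers.

Identify $X$ with $\ell^2$ through $(e_j)$, and define the score matrices
$$
\Phi=N^{-1/2}\big(\xi_j(u_i)\big)_{i\le N,\,j\ge1},\qquad \Phi'=N^{-1/2}\big(\xi_j(\tilde x_l)\big)_{l\le N,\,j\ge1}.
$$
They will only be used after multiplication on the right by fixed Hilbert–Schmidt operators. Such products are almost surely bounded operators into $\mathbb R^N$. By (1), $\mathbf A=\Phi M\Phi'^\top$. Put
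$$
R=\sum_{j\le N}\hat\sigma_jv_jv_j^\top,\qquad U=\sum_{j\le N}v_jw_j^\top,\qquad \Psi=U\Phi' .
$$
The matrix $U$ is orthogonal and $R=\mathbf AU^\top$ is symmetric. Thus $R=\Phi M\Psi^\top=\Psi M\Phi^\top$. Throughout this proof, $k$ runs over powers of two.

*Step 1: the good event.* At level $k\le d$, define
$$
\Lambda=\operatorname{diag}\big(\min\{1,\sigma_j/\sigma_k\}^{1/2}\big),\quad D=\operatorname{diag}\big(\max\{\sigma_j,\sigma_k\}\big),\quad G=\Phi\Lambda,\quad G'=\Psi\Lambda .
$$
Then
$$
M=\Lambda D\Lambda,\qquad\Lambda\Pi_k=\Pi_k,\qquad D\Pi_k=M\Pi_k,\qquad D\Pi_k^\perp=\sigma_k\Pi_k^\perp,
$$
and $R=GDG'^*=G'DG^*$. Write $G^*G=\Lambda^2+\Gamma$ and $G'^*G'=\Lambda^2+\Gamma'$.

Both are empirical second moments of sub-Gaussian vectors, by (5) and because $U$ cancels in $G'^*G'$. Moreover $\|\Lambda\|=1$ and $\operatorname{Tr}\Lambda^2\le(L+1)k$. Apply Fact 1 with $t+k$ in place of $t$ and take a union bound. For $c$ small, outside an event of probability $2e^{-t}$, all levels satisfy
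$$
\|\Gamma\|,\|\Gamma'\|\le\eta_k:=C\sqrt{(k+t)/N}\le\tfrac14 .
$$
In particular $\|G\|^2,\|G'\|^2\le5/4$.

The operator $S\Pi_d^\perp S$ has norm $\lesssim d^{-a}$ and trace $\lesssim d^{1-a}$. So Fact 1 also gives, outside an event of probability $e^{-t}$,
$$
\|\Phi\Pi_d^\perp S\|\lesssim d^{-a/2}.\tag{6}
$$
The rest of the proof is deterministic.

*Step 2: the two samples are aligned.* At level $k$,
$$
RG'\Pi_k=GD\Pi_k+GD\Gamma'\Pi_k,\qquad RG\Pi_k=G'D\Pi_k+G'D\Gamma\Pi_k .\tag{7}
$$
Let $\kappa=\|(R+\sigma_k)^{-1}GD\|$, which is finite. Split $GD=GD\Pi_k+\sigma_kG\Pi_k^\perp$ and use the first identity in (7). This gives $\kappa\le\|G'\|+\kappa/4+\|G\|$. The same argument applies to $G'$, so
$$
\|(R+\sigma_k)^{-1}GD\|\le3,\qquad\|(R+\sigma_k)^{-1}G'D\|\le3 .\tag{8}
$$

Let $\Xi_k=(\Phi-\Psi)\Pi_k=(G-G')\Pi_k$. Subtracting the identities in (7) gives
$$
R\,\Xi_k+\Xi_kM=G'D\Gamma\Pi_k-GD\Gamma'\Pi_k=:(R+\sigma_k)H .
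$$
By (8), $\|H\|\le6\eta_k$, and $H$ has rank at most $k$. In the bases $(v_i)$ and $(e_j)_{j\le k}$, the equation reads
$$
(\Xi_k)_{ij}=\frac{\hat\sigma_i+\sigma_k}{\hat\sigma_i+\sigma_j}\,H_{ij}.
$$
The multiplier lies in $[0,1]$ and is nondecreasing in $j$. Fix $\alpha<\infty$ with $1/\alpha<\min\{(a-1)/2,\ 1-a/2\}$. Then (3) gives
$$
\|\Xi_k\|\le\|\Xi_k\|_\alpha\lesssim k^{1/\alpha}\eta_k .\tag{9}
$$

*Step 3: the cut-off.* From now on $\Lambda,D,G,G',\Gamma,\Gamma'$ refer to level $d$. The operator $R-GD\Pi_dG'^*=\sigma_dG\Pi_d^\perp G'^*$ has norm at most $\frac54\sigma_d$, so $\hat\sigma_{d+1}\le\frac54\sigma_d$. Also
$$
\Pi_dG^*RG'\Pi_d=(\Pi_d+\Pi_d\Gamma\Pi_d)M(\Pi_d+\Pi_d\Gamma'\Pi_d)+\sigma_d\Pi_d\Gamma\Pi_d^\perp\Gamma'\Pi_d .
$$
The $d$-th singular value of the right side is at least $(\frac9{16}-\frac1{16})\sigma_d$, so $\hat\sigma_d\ge\frac25\sigma_d$. With $R^+=\sum_{j\le d}\hat\sigma_j^{-1}v_jv_j^\top$, it follows that
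$$
\|R^+(R+\sigma_d)\|\lesssim1,\qquad\|(I-RR^+)(R+\sigma_d)\|\lesssim\sigma_d .\tag{10}
$$

By (1), $\widehat T=(\Phi S)^*R^+\Phi S$. Hence $\widehat TBS=(\Phi S)^*W$, where $W=R^+GD\Lambda$. This operator has rank at most $d$, and $\|W\|\lesssim1$ by (8) and (10).

For $k\le d$, put $Z_k=W^*\Phi\Pi_k-\Pi_k$. Then $Z_k=\Lambda\tilde Z$ with $\tilde Z=DG^*R^+\Phi\Pi_k-\Pi_k$, and
$$
G'\tilde Z=\Xi_k-(I-RR^+)\Phi\Pi_k,\qquad \Pi_d^\perp\tilde Z=\sigma_d\Pi_d^\perp G^*R^+\Phi\Pi_k .
$$
Since $\Phi\Pi_k=GD\,M^{-1}\Pi_k$, (8) gives $\|(R+\sigma_d)^{-1}\Phi\Pi_k\|\le3/\sigma_k$. By (10), the operators $(I-RR^+)\Phi\Pi_k$ and $\Pi_d^\perp\tilde Z$ therefore have norm $\lesssim\sigma_d/\sigma_k$. Both have rank at most $k$. Assumption 4 gives $(d-k+1)\sigma_d\le Lk\sigma_k$, and hence $\sigma_d/\sigma_k\lesssim k/d$.

On the range of $\Pi_d$, the operator $G'$ is bounded below by $\sqrt{3/4}$. So in every Schatten norm, $\tilde Z$ is controlled by $G'\tilde Z$ and $\Pi_d^\perp\tilde Z$. Together with (9), this yields
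$$
\|Z_k\|\lesssim k^{1/\alpha}\eta_k+k/d,\qquad\|Z_k\|_\alpha\lesssim k^{1/\alpha}(\eta_k+k/d).\tag{11}
$$

*Step 4: summation.* Let $P_1=\Pi_1$ and $P_k=\Pi_k-\Pi_{k/2}$ for $k\ge2$. Then
$$
\mathcal E=\sum_{k\le d}\mathcal E_k+\mathcal E_0-\sum_{k>d}SP_k,\qquad \mathcal E_k=SP_kZ_k^*,\qquad\mathcal E_0=(\Phi\Pi_d^\perp S)^*W .
$$
Assumption 4 gives $\|SP_k\|\lesssim k^{-a/2}$ and $s_j(S)\lesssim j^{-a/2}$. The operators $\mathcal E_k$ and $SP_k$ have rank at most $k$. By (6), $\|\mathcal E_0\|\lesssim d^{-a/2}$, and $\mathcal E_0$ has rank at most $d$.

Using (11), $\eta_k\lesssim\sqrt{kt/N}$ and the choice of $\alpha$, we obtain
$$
\|\mathcal E\|\lesssim\sum_{k\le d}k^{-a/2}\big(k^{1/\alpha}\eta_k+k/d\big)+d^{-a/2}\lesssim\sqrt{t/N}+d^{-a/2}.
$$
Next, $\|\mathcal E_k\|_2\le k^{1/2-1/\alpha}\|\mathcal E_k\|_\alpha$. Since $d\le N$,
$$
\|\mathcal E\|_2\lesssim\sum_{k\le d}k^{(1-a)/2}(\eta_k+k/d)+d^{(1-a)/2}\lesssim\sqrt t\,d^{(1-a)/2}.
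$$
Finally, the conjugate exponent $\alpha'$ satisfies $a\alpha'/2<1$. By Hölder's inequality, any operator $E$ of rank at most $k$ satisfies
$$
\|SE\|_1\le\Big(\sum_{j\le k}s_j(S)^{\alpha'}\Big)^{1/\alpha'}\|E\|_\alpha\lesssim k^{1-1/\alpha-a/2}\|E\|_\alpha .
$$
Applying this to each term of $\mathcal E$ gives
$$
\|S\mathcal E\|_1\lesssim\sum_{k\le d}k^{1-a}(\eta_k+k/d)+\sum_{k\ge d}k^{1-a}\lesssim\sqrt{\frac tN}\sum_{k\le d}k^{3/2-a}+d^{1-a}\lesssim\sqrt t\,\omega .\qquad∎
$$

**Proof of Lemma 3.** For $\gamma>0$ put $f_\gamma(x)=\sum_ie^{-\gamma\|x-z_i\|^2}c_i$, and let $|f_\gamma|$ be its norm in the vRKHS of this Gaussian kernel. Then
$$
\|f_\gamma(x)\|\le|f_\gamma|,\qquad\|f\|_{\mathcal G}^2=\int|f_\gamma|^2\,d\nu,\qquad f(x;\Delta)=\int e^{-\gamma\Delta}f_\gamma(x)\,d\nu .\tag{12}
$$

Fix $\gamma$. We use the power series description of the Gaussian RKHS (Steinwart et al., 2006). Expanding $e^{2\gamma\langle x,z_i\rangle}$ gives
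$$
g(x):=e^{\gamma\|x\|^2}f_\gamma(x)=\sum_{\ell\ge0}\sqrt{\tfrac{(2\gamma)^\ell}{\ell!}}\;F_\ell\,x^{\otimes\ell},\qquad F_\ell=\sqrt{\tfrac{(2\gamma)^\ell}{\ell!}}\sum_ie^{-\gamma\|z_i\|^2}c_i\otimes z_i^{\otimes\ell}.
$$
The maps $F_\ell$ are symmetric in their $\ell$ arguments, and $\sum_\ell\|F_\ell\|_2^2=|f_\gamma|^2$.

Define $Je=\big(F_\ell(e\otimes\cdot)\big)_{\ell\ge1}$ for $e\in X$. This maps $X$ into a direct sum of spaces of Hilbert–Schmidt operators. The map $J$ does not depend on $x$, and $\|J\|_2\le|f_\gamma|$. We differentiate the series and apply the Cauchy–Schwarz inequality with $\sum_{\ell\ge1}\ell^2u^{\ell-1}/\ell!=(1+u)e^u$. This gives
$$
\|g'(x)e\|^2\le2\gamma\,(1+2\gamma\|x\|^2)\,e^{2\gamma\|x\|^2}\,\|Je\|^2 .
$$

Now let $\hat x=TBx$, $e=\hat x-x$ and $\rho=\max\{\|x\|,\|\hat x\|\}$. For $\tau\in[0,1]$, set
$$
x_\tau=x+\tau e,\qquad r_\tau=\|x\|^2+\tau w(x).
$$
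Convexity of the squared norm gives $r_\tau\ge\|x_\tau\|^2-s_0$. The path $\tau\mapsto \exp(-\gamma r_\tau)g(x_\tau)$ runs from $f_\gamma(x)$ to $\exp(-\gamma\Delta)f_\gamma(\hat x)$. Bounding its derivative, we obtain
$$
\big\|\exp(-\gamma\Delta)f_\gamma(\hat x)-f_\gamma(x)\big\|\le \exp(\gamma s_0)\Big[\big(\sqrt{2\gamma}+2\gamma\rho\big)\|Je\|+\gamma\,|w(x)|\,|f_\gamma|\Big].
$$

By (2), $\|\rho\|_{L_4}\lesssim\|S\|_2+\|S+\mathcal E\|_2\lesssim1$. Again by (2),
$$
\|Je\|_{L_4}\lesssim\|Je\|_{L_2}=\|J\mathcal E\|_2\le|f_\gamma|\,\|\mathcal E\| .
$$
Hence the $L_2$ norm of $\exp(-\gamma\Delta)f_\gamma(\hat x)-f_\gamma(x)$ is at most a constant times
$$
(1+\gamma)\exp(\gamma s_0)\,|f_\gamma|\,\big(\|\mathcal E\|+\|w\|_{L_2}\big).
$$
Integrate over $\nu$. The Cauchy–Schwarz inequality, (12) and Assumption 1 complete the proof. ∎

**Proof of Lemma 4.** Let $\Theta$ be uniformly distributed on the $k\times k$ matrices of norm at most one, independently of the inputs. For $0<\eta\le1/4$, put
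$$
Vx=\big(x^{(1)}+\eta\Theta^\top x^{(2)},\,x^{(2)},\,x^{(3)}\big),\qquad B_0=\operatorname{diag}(\underbrace{1,\dots,1}_{k},\eta^2,\eta^2,\dots),\qquad B=V^*B_0V .
$$
Both $V$ and $\Sigma_0^{-1/2}V\Sigma_0^{1/2}$ are within $\eta$ of the identity, so $B\in\mathfrak B$. With $z=x^{(1)}+\eta\Theta^\top x^{(2)}$ we have
$$
Bx=\big(z,\ \eta(\Theta z+\eta x^{(2)}),\ \eta^2x^{(3)}\big).
$$

We bound the Bayes risk under this prior. We may assume that $F$ is nonrandomized and, by projection, that $\|F\|\le\sup\|g\|$. Replacing $g(x)$ by $g(z,x^{(2)},x^{(3)})$ changes the risk by $O(\eta)$, uniformly in $F$.

Collect the $m+1$ inputs, including the test input, as the columns of $\mathbf X_1,\mathbf X_2,\mathbf X_3$. Put $\mathbf Z=\mathbf X_1+\eta\Theta^\top\mathbf X_2$. The data are equivalent to $(\mathbf Z,\Theta\mathbf Z+\eta\mathbf X_2,\mathbf X_3)$. We claim that, as $\eta\to0$,
$$
(\mathbf Z,\ \Theta\mathbf Z+\eta\mathbf X_2,\ \mathbf X_2,\ \mathbf X_3)\ \longrightarrow\ (\mathbf X_1,\ \Theta\mathbf X_1,\ \mathbf X_2,\ \mathbf X_3)\quad\text{in total variation}.\tag{13}
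$$

First, $\mathbf X_1$ has a density and is independent of $(\Theta,\mathbf X_2,\mathbf X_3)$. By continuity of translations in $L_1$ and dominated convergence, $(\mathbf Z,\Theta,\mathbf X_2,\mathbf X_3)$ converges in total variation to $(\mathbf X_1,\Theta,\mathbf X_2,\mathbf X_3)$. We may therefore replace $\mathbf Z$ by $\mathbf X_1$ on the left of (13).

Second, $m+1\le k$, so the columns of $\mathbf X_1$ are almost surely linearly independent. Given the inputs, $\Theta\mathbf X_1$ therefore has a density on $\mathbb R^{k\times(m+1)}$. The same translation argument removes the term $\eta\mathbf X_2$. This proves (13).

In the limit, the data $(\mathbf X_1,\Theta\mathbf X_1,\mathbf X_3)$ contain $(x^{(1)},x^{(3)})$ and are independent of $x^{(2)}$. The smallest possible risk is then $\mathbb E\|g(x)-\mathbb E[g(x)\mid x^{(1)},x^{(3)}]\|^2$. The loss is bounded, so (13) transfers this bound to the original problem, up to an error that tends to zero uniformly in $F$. ∎
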